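# Sampling Arbitrary Lattice Posteriors: A Computational Threshold at the Percolation Point

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cluster algorithms such as Swendsen-Wang cuts are valid for arbitrary posterior probabilities, but little is known about their speed. The usual hardness results choose the data adversarially. We study instead data drawn from the model itself, for nearest-neighbor Markov random fields on a cube in $\mathbb Z^d$, $d\ge2$. Suppose each pixel is missing with probability $p$, and let $p_c$ be the site percolation threshold. For $p<p_c$, every such posterior can be sampled exactly in linear expected time. For rational $p_c<p<1$, sampling in total variation is as hard as decoding random linear codes, and so has no polynomial-time algorithm under the learning parity with noise assumption. The hard priors are spatially inhomogeneous and use a large fixed alphabet. They are strictly positive, have bounded energies, are finitely dependent, and can themselves be sampled in linear time. The hardness extends to every identifiable finite noise channel with rational probabilities and overlap above $p_c$. For these channels we also construct, with no complexity assumption, priors on which single-component Swendsen-Wang cuts need stretched-exponential time for every choice of edge probabilities.

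**Index Terms**—Swendsen-Wang, cluster sampling, Bayesian inference, Markov random fields, percolation, average-case complexity.

## 1 Introduction

Bayesian image analysis combines a Markov random field prior with a model of the sensor, and then samples the posterior. Barbu and Zhu [1] gave a general cluster method for this task. Their Swendsen-Wang cuts use the data to form connected components by percolation, and relabel a component in one step. They proved that the method is correct for any posterior, and left open its convergence rate in the presence of data.

Some restriction is needed, because even Potts energies with arbitrary data are NP-hard to minimize [2]. The natural restriction is that the model is correct: an image is drawn from the prior, and the data are a noisy copy of it. There is good reason to expect that this helps. Every pixel then carries evidence about one true image, and on a lattice the evidence inside a region outweighs the influence of its boundary. Indeed, El Alaoui and Montanari [3] showed, for labels observed through noisy pairwise measurements on amenable graphs, that local algorithms approximate most posterior marginals for almost every positive fraction of revealed labels.

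In this paper we determine when a correct model makes the *whole* posterior easy to sample. The ideas behind the hardness result are as follows.

1. *Protection.* We turn any system of parity equations into a bounded-density system on the square lattice. Its solutions survive a small constant density of violated equations, and remain hidden when a small constant density of variables is disclosed.
2. *Percolation.* We represent each variable by the total flux of a random flow through a block of pixels. The flux can be changed invisibly along a path of missing pixels. Any $p>p_c$ therefore makes disclosure rare.
3. *Reduction.* We hide a noisy codeword in this structure. The image data can be generated without knowing the codeword, but a posterior sample exhibits it.

The paper makes three contributions. First, it locates the computational threshold for missing-pixel data exactly at $p_c$, in every dimension $d\ge2$, assuming the hardness of learning parity with noise (LPN). Second, it shows that the obstruction is present at a fixed positive temperature, for priors that are easy to sample and have no long-range dependence. Third, it gives an unconditional lower bound for Swendsen-Wang cuts on data drawn from the model. The algorithmic side of the threshold uses only standard tools. The lower bounds are the new part.

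We now compare these results with earlier work.

First, Rebeschini and van Handel [4] showed that conditioning on observations can create long-range dependence, and Zhang and Gopalakrishnan [5] showed that sufficiently weak noise preserves an approximate Markov property. These results concern correlations, not running time. Gupta et al. [6] proved cryptographic hardness of posterior sampling for priors that are easy to sample. Their priors are general distributions on $\mathbb R^n$, with no lattice locality.

Second, our protection step borrows its ingredients. Repetition is due to von Neumann [7] and additive masking to Ishai, Sahai and Wagner [8]. Their combination is the structure of Shor's code [9]. Recursive amplification comes from threshold theorems for noise [10] and for random leakage [11], and [10] also treats geometrically local circuits. We prove the linear version that we need from scratch.

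Third, percolation is known to govern loss in the toric code [12], which inspired our use of flows. It also governs the computational power of cluster states with missing qubits [13]. That result is the closest analogue of our threshold, but it concerns a quantum resource and not classical inference.

Section 2 states the results. Section 3 treats $p\le p_c$. Section 4 builds protected parity systems, and Section 5 converts them into image priors and proves the lower bounds. Section 6 discusses what remains open.

## 2 Bayesian Formulation

### 2.1 Priors, Data, and Posteriors

The image lattice is $\Lambda=\{0,\dots,L-1\}^d$, with $n=L^d$ pixels and $Q$ labels. A *prior* is a distribution

$$\pi(x)\propto\exp\Big\{-\sum_{u}U_u(x_u)-\sum_{\langle u,w\rangle}U_{uw}(x_u,x_w)\Big\},\tag{1}$$

where $\langle u,w\rangle$ ranges over nearest neighbors. The energies may depend on position and may equal $+\infty$. The prior is *$J$-bounded* if all energies lie in $[0,J]$. It is *finitely dependent* if regions farther apart than a fixed distance are independent.

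The true image is $X\sim\pi$. Given $X$, the data $Y_u\sim W(\cdot\mid X_u)$ are independent and take values in a finite set. The posterior $\mu_Y$ is the law of $X$ given $Y$. The *overlap* of the channel is

$$p(W)=\sum_y\min_a W(y\mid a).\tag{2}$$

The channel is *identifiable* if the vectors $W(\cdot\mid a)$ are linearly independent. Two examples are *missing pixels*, where a label is replaced by a blank with probability $p$, and *impulse noise*, where it is replaced by a uniform label with probability $p$. Both have overlap $p$ and are identifiable for $p<1$.

We write $p_c$ for the site percolation threshold of $\mathbb Z^d$. Numerically, $p_c\approx0.593$ for $d=2$ and $p_c\approx0.312$ for $d=3$.

### 2.2 The Cost of Sampling

A *sampler* is any randomized algorithm that receives the prior and $Y$ and returns a labeling. Its *error* is the total variation distance between its output law and $\mu_Y$, averaged over $Y$.

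**Theorem 1.** *Fix $d\ge 2$ and $Q$, and let pixels be missing with probability $p$.*

*(a) If $p<p_c$, there is a sampler with error zero that uses $O(n)$ arithmetic operations in expectation, for every prior.*

*(b) If $d=2$ and $p=p_c$, there is a sampler with error zero that uses $n^{O(1)}$ operations with probability at least $1-1/n$, for every prior.*

For the other side we use the *decoding problem with noise $\eta$*. Here $H_0$ is a uniform $r\times2r$ matrix over $\mathbb F_2$, and $e\in\mathbb F_2^{2r}$ has independent Bernoulli($\eta$) entries. Given $H_0$ and $H_0e$, one must find $e$. This is the parity-check form of LPN with $r$ unknowns and $2r$ samples. The usual *LPN assumption* [14] implies that, for every constant $\eta\in(0,1/2)$, the success probability of every polynomial-time algorithm tends to zero.

**Theorem 2.** *Let $d\ge2$ and $Q=2^{200d}$. Let $W$ be an identifiable channel with rational probabilities and $p(W)>p_c$. There are constants $J$ and $\eta\in(0,1/2)$, and priors $\pi_H$ indexed by $r\times3r$ binary matrices $H$, on cubes of side $L\le r(\log r)^{O(1)}$, with the following properties.*

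*(a) The priors are $J$-bounded and finitely dependent, with a range independent of $r$. They can be constructed in polynomial time and sampled in linear expected time.*

*(b) Suppose a sampler runs in time $T(r)$ and has error at most $0.99$, on average over uniform $H$. Then for large $r$ the decoding problem with noise $\eta$ can be solved with probability at least $0.005$ in time $T(r)+r^{O(1)}$.*

Under the LPN assumption, Theorems 1 and 2 identify $p_c$ as the computational threshold for missing pixels. If decoding requires time $2^{\Omega(r)}$, sampling in the plane requires time $\exp(L/(\log L)^{O(1)})$. This nearly matches the transfer matrix bound $Q^{O(L)}$.

Call a Markov chain a *component chain* if $\mu_Y$ is stationary for it, and each step changes labels only inside one connected set of pixels that currently share a label. The chain may depend on $Y$ in any way. This class contains the Gibbs sampler and the algorithms SWC-1, SWC-2 and SWC-3 of [1] on a fixed label set, with arbitrary edge probabilities.

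**Theorem 3.** *For $d$, $Q$ and $W$ as in Theorem 2, there are $J$, $\alpha>0$ and priors satisfying Theorem 2(a), on cubes of side $L\to\infty$, such that with probability $1-o(1)$ over $Y$, every component chain has worst-start mixing time at least $\exp(L^\alpha)$.*

## 3 Cluster Sampling Below the Threshold

For missing pixels there is an obvious data-driven clustering: turn an edge on exactly when both of its ends are missing. By the Markov property, the resulting components are independent under $\mu_Y$.

**Exact Cluster Sampler**

```
1. Keep the label of every observed pixel.
2. Find the connected components of the missing pixels.
3. Relabel each component from its exact conditional law.
```

**Proof of Theorem 1(a).** The component $C_u$ of a pixel $u$ satisfies $P(|C_u|\ge s)\le c_1e^{-c_2s}$ for constants $c_1,c_2>0$ [15, Chs. 5 and 6]. Fix an integer $m$ with $Q^{d/m}<e^{c_2}$.

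Given a component $C$, choose a residue modulo $m$ such that at most $d|C|/m$ pixels of $C$ have a coordinate with that residue. Enumerate the labelings of these pixels. The rest of $C$ falls into pieces of at most $m^d$ pixels, and each piece can be summed out or sampled in constant time. Step 3 thus costs $O(|C|\,Q^{d|C|/m})$ for $C$. The total is $\sum_uO(Q^{d|C_u|/m})$, whose expectation is $O(n)$. □

Part (b) is proved in Appendix B.

## 4 Protected Parity Systems

### 4.1 Systems and Bad Sets

A *system* is a finite bipartite graph whose nodes are *variables* and *checks*. An assignment $x$ gives each variable a value in $\mathbb F_2$. A check *holds* if the values of its neighbors sum to zero, and $x$ is a *solution* if every check holds. Some variables are designated as *terminals*, numbered $1,\dots,N$.

Every node has a *site* in $\mathbb Z^2$, and adjacent nodes have sites at $\ell_\infty$ distance at most 1. A system is *thin* if it has at most 6 nodes per site and all degrees are at most 5.

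Let $B$ be a set of nodes, which we call *bad*.

- An assignment is *$B$-valid* if every check holds, except possibly those in $B$ or adjacent to $B$.
- An assignment *avoids* $B$ if it vanishes on every variable in $B$ or adjacent to $B$.

The first notion models thermal faults. The second describes changes that an observer of $B$ cannot see.

### 4.2 Three Operations

Each operation turns a coarse system into a fine one. It replaces every coarse node by a *gadget*, and the gadgets partition the fine nodes. It also defines a *read-out* $x\mapsto\hat x$ from fine to coarse assignments. Copy and Split apply to thin systems and leave each gadget at the site of its node.

**Copy.** A variable $v$ becomes variables $v_1,\dots,v_7$ and the 21 checks $v_i+v_j$. A check $c$ becomes checks $c_1,\dots,c_7$, where $c_i$ is adjacent to $v_i$ for each neighbor $v$ of $c$. The read-out of $v$ is the majority of its copies. If $v$ is a terminal, $v_1$ is the new terminal.

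**Split.** A variable $v$ becomes variables $v_1,\dots,v_7$. A check $c$ becomes checks $c_1,\dots,c_7$ and 21 variables $c_{ij}=c_{ji}$. The check $c_i$ is adjacent to $c_{ij}$ for $j\ne i$, and to $v_i$ for each neighbor $v$ of $c$. The read-out of $v$ is $v_1+\dots+v_7$. If $v$ is a terminal, its gadget also contains the new terminal $v_0$ and the check $v_0+v_1+\dots+v_7$.

Both operations leave at most 168 nodes per site. The third operation restores thinness.

**Spread.** Put $K_0=9\cdot168$. Give a node $a$ at site $(i,j)$ a number $\gamma\in\{0,\dots,K_0-1\}$ that encodes $i\bmod3$, $j\bmod3$, and the rank of $a$ among the nodes at its site. The *cross* of $a$ is the union of the two lattice segments

$$[K_0(i-1),K_0(i+2))\times\{K_0j+\gamma\},\qquad\{K_0i+\gamma\}\times[K_0(j-1),K_0(j+2)).$$

It is a tree. Horizontal arms of distinct nodes are disjoint, and so are vertical arms.

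A variable becomes one variable at each point of its cross, and one equality check for each edge of the cross. A check becomes one check at each point of its cross, and one variable for each edge, adjacent to the two checks at its ends. Nodes belonging to an edge are placed at its lower or left end.

If $v$ is adjacent to $c$, the horizontal arm of $v$ meets the vertical arm of $c$ in one point. There we join the variable of $v$ to the check of $c$. The read-out of $v$ is the variable at the center of its cross. This variable is the new terminal if $v$ is a terminal.

Each point lies on at most two crosses and carries at most one such link, so the result is thin. In all three operations, gadgets have at most $K=12K_0$ nodes.

A fine bad set $B$ determines a coarse bad set by either of two rules. A coarse node is bad when its gadget contains at least the following number of nodes of $B$.

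| | Copy | Split | Spread |
|---|---|---|---|
| Fault rule, giving $B_F$ | 2 | 1 | 1 |
| Leak rule, giving $B_L$ | 1 | 2 | 1 |

A terminal is *touched* if its gadget meets $B$.

**Lemma 1.** *Each operation has the following properties.*

*(a) If $x$ is $B$-valid, then $\hat x$ is $B_F$-valid, and $x$ and $\hat x$ have the same value at each untouched terminal.*

*(b) If $x,x'$ are $B$-valid and agree outside $B$, then $\hat x,\hat x'$ agree outside $B_F$.*

*(c) Let $\hat z$ be a coarse solution that avoids $B_L$ and vanishes at touched terminals. There is a fine solution $z$ that avoids $B$, has the same terminal values, and satisfies $\widehat{x+z}=\hat x+\hat z$ for all $x$.*

**Proof.** See Appendix A. □

### 4.3 Iteration

A random set $B$ is *$(M,\varepsilon)$-sparse* if $P(A\subseteq B)\le M\varepsilon^{|A|}$ for every set $A$. Here $M\ge1$ and $\varepsilon\le1$, and we omit $M$ when it equals 1.

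A union of $j$ such sets is $(M,j\varepsilon^{1/j})$-sparse, however they depend on each other. To see this, assign each element of $A$ to a set containing it. There are $j^{|A|}$ assignments, and in each of them some set receives at least $|A|/j$ elements.

A *round* consists of Copy, Spread, Split, Spread, in this order. Let $S$ be obtained from a thin system $S^*$ by $k$ rounds. Starting from a bad set in $S$, either rule can be applied through all $4k$ operations. This gives a *top set* in $S^*$. We now call a terminal touched if it is touched at any of these operations.

**Lemma 2.** *Let $B$ be $(M,K^{-9})$-sparse in $S$. Under either rule, the top set is nonempty with probability at most $M|S^*|\,2^{-2^k}$. If $M=1$, each terminal is touched with probability at most $8K^{-5}$.*

**Proof.** Gadgets are disjoint and have at most $K$ nodes. By a union bound, an operation with table entry $t$ turns an $(M,\varepsilon)$-sparse set into an $(M,(K\varepsilon)^t)$-sparse set. Under either rule, one operation in each round has $t=2$. A round therefore replaces $\varepsilon\le K^{-9}$ by at most $K^8\varepsilon^2$. After $i$ rounds the parameter is at most

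$$\varepsilon_i=K^{-8}K^{-2^i}.$$

A union bound over the nodes of $S^*$ gives the first claim.

The sets entering the four operations of round $i+1$ have parameter at most $K^3\varepsilon_i$. A terminal is thus touched with probability at most $\sum_{i\ge0}4K^4\varepsilon_i\le8K^{-5}$. □

## 5 From Parity Systems to Image Posteriors

Fix $d$ and $W$ as in Theorem 2, and put $p=p(W)$. Identifiability gives $p<1$. We will choose an even integer $\ell\ge4$ and a rational $\eta\in(0,1/2)$, depending only on $d$ and $W$.

### 5.1 The Prior

Let $S$ be obtained from $S^*$ by $k\ge1$ rounds. For each terminal, add an *input check* at the same site, with that terminal as its only neighbor. The checks of $S$ itself are called *ordinary*. There are now at most 7 nodes per site.

A site $\zeta\in\mathbb Z^2$ corresponds to the block of pixels $\Lambda_\zeta=\ell(\zeta,0)+\{0,\dots,\ell-1\}^d$. Let $\Lambda_\zeta^+$ be the union of the nine blocks whose sites are within $\ell_\infty$ distance 1 of $\zeta$. For a node $a$, write $\Lambda_a$ and $\Lambda_a^+$ for the boxes of its site. After a translation, let $\Lambda$ be a smallest cube containing all the boxes $\Lambda_a^+$.

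The label of a pixel $u$ is a string of $200d$ bits. It contains:

- a *share* $x_{v,u}$ for each variable $v$ with $u\in\Lambda_v$;
- for each check $c$ with $u\in\Lambda_c^+$, an *offset* $b_{c,u}$, and a *flow bit* $f_{c,u,w}$ for each neighbor $w$ of $u$ in $\Lambda_c^+$.

These use at most $7+63(2d+1)$ bits. The remaining bits, at least $d+3$ of them, are *free*.

For each check $c$, ordinary or input, fix a spanning tree of $\Lambda_c^+$ with root $o_c$. The *constraints of $c$* are the following equations over $\mathbb F_2$:

$$\sum_wf_{c,u,w}+\sum_{v\sim c:\ u\in\Lambda_v}x_{v,u}+\mathbf 1(u=o_c)\,b_{c,u}=0\qquad(u\in\Lambda_c^+),\tag{3}$$

$$f_{c,u,w}+f_{c,w,u}=0\qquad(uw\text{ an edge of }\Lambda_c^+),\tag{4}$$

$$b_{c,u}+b_{c,w}=0\qquad(uw\text{ an edge of the tree}).\tag{5}$$

Each check has at most $9(d+2)\ell^d$ constraints. Define

$$\pi(x)\propto\Big(\frac{\eta}{1-\eta}\Big)^{\#\{\text{constraints violated by }x\}}.\tag{6}$$

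Each constraint involves one pixel or two neighboring pixels. Hence (6) has the form (1) and is $J$-bounded with $J=126\log\frac{1-\eta}{\eta}$.

**Lemma 3.** *Under $\pi$, the constraints are violated independently with probability $\eta$. Given the set of violated constraints, $X$ is uniform. The prior is finitely dependent and can be sampled in linear expected time.*

**Proof.** Prescribe arbitrary values for the left sides of (3)–(5). Choose the shares and free bits freely. For each $c$, also choose freely one flow bit on each edge outside its tree. Equations (3) and (4) then determine the remaining flow bits, from the leaves to the root, and finally $b_{c,o_c}$. Equation (5) determines the other offsets.

Every prescription therefore has the same number of solutions, which proves the first two claims. The same procedure samples $\pi$. It computes each label from independent random bits within distance $O(\ell)$, which proves the rest. □

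For a labeling $x$, define an assignment of $S$ by $\bar x_v=\sum_{u\in\Lambda_v}x_{v,u}$. If no constraint of $c$ is violated, its offsets have a common value $b_c$. Adding up (3) and (4) then gives

$$\sum_{v\sim c}\bar x_v=b_c.\tag{7}$$

### 5.2 What the Data Hide

Put $\rho(y)=\min_aW(y\mid a)/p$. The data can be generated as follows. Each pixel is *hidden* with probability $p$, independently of $X$ and of the other pixels. A hidden pixel emits a symbol from $\rho$. Any other pixel $u$ emits a symbol from $(W(\cdot\mid X_u)-p\rho)/(1-p)$. Let $R$ be the set of hidden pixels.

Call a cube of side $\ell$ *regular* if, inside the cube, some cluster of hidden pixels meets all its faces and no other such cluster has diameter at least $\ell/4$. We use the following theorem of supercritical site percolation: for $d\ge2$ and $p>p_c$, the probability that a cube is regular tends to 1 as $\ell\to\infty$ [16], [17].

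A site $\zeta$ is *good* if every cube of side $\ell$ inside $\Lambda_\zeta^+$ with corner in $(\ell/2)\mathbb Z^d$ is regular. Let $q_\ell$ be the probability that a site is not good. Then $q_\ell\to0$.

At a good site, the crossing clusters of all nine blocks are connected by hidden pixels inside $\Lambda_\zeta^+$. Indeed, for two blocks sharing a face, each crossing cluster contains a path of diameter at least $\ell/2-1\ge\ell/4$ in the cube midway between them. Both paths belong to the crossing cluster of that cube.

Let $B(R)$ be the set of nodes of $S$ whose sites are not good. Sites that are congruent modulo 3 are good independently, so $B(R)$ is $q_\ell^{1/63}$-sparse. For a node $v$ with a regular block, let $u(v)$ be the lexicographically first pixel of that block's crossing cluster. The *special constraint* of a terminal $v\notin B(R)$ is constraint (3) of its input check at $u(v)$.

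**Lemma 4.** *Let $z$ be a solution of $S$ that avoids $B(R)$. There is a labeling $Z$, zero outside $R$, with $\bar Z=z$. Its violated constraints are exactly the special constraints of the terminals where $z=1$.*

**Proof.** For each $v$ with $z_v=1$, set the share of $v$ at $u(v)$ to 1. If an ordinary check $c$ has such neighbors, their number is even and the site of $c$ is good. Pair them up, and join the pixels of each pair by a hidden path in $\Lambda_c^+$. For each edge of each path, add 1 to both flow bits of $c$ on that edge. All other bits are zero.

The constraints of ordinary checks now hold. For the input check of a terminal $v$, the only possible nonzero term is the share at $u(v)$. □

### 5.3 What the Data Show

By identifiability, each bit of a label has an unbiased real-valued estimator from the observed symbol. These estimators are bounded in absolute value by a constant $C_W$. Average the estimators of $b_{c,u}$ over $u\in\Lambda_c$, and let $\tilde b_c(Y)$ be 1 if the average exceeds $1/2$ and 0 otherwise.

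Let $\Phi_1(X)$ be the set of checks with a violated constraint. By Lemma 3, it is $9(d+2)\ell^d\eta$-sparse.

Let $\Phi_2(X,Y)$ be the set of the other checks for which $\tilde b_c\ne b_c$. Given $X$, Hoeffding's inequality bounds the probability of each such error by $\exp(-\ell^d/(8C_W^2))$, and errors at different sites are independent. So $\Phi_2$ is $\exp(-\ell^d/(56C_W^2))$-sparse.

Put $\Phi(X,Y)=\Phi_1\cup\Phi_2$. By (7), for any two labelings $X,X'$,

$$\sum_{v\sim c}(\bar X_v+\bar X_v')=0\qquad\text{for all }c\notin\Phi(X,Y)\cup\Phi(X',Y).\tag{8}$$

If $X'$ is a posterior sample, then $(X',Y)$ has the same law as $(X,Y)$. The same sparsity bounds therefore apply to it.

**Choice of constants.** Fix $\varepsilon_*>0$ with $7\varepsilon_*^{1/7}\le K^{-9}$. Choose $\ell$ so large that $q_\ell^{1/63}$, $\exp(-\ell^d/(56C_W^2))$ and $2^{-\ell/56}$ are at most $\varepsilon_*$. Then choose $\eta$ with $9(d+2)\ell^d\eta\le\varepsilon_*$. Any union of at most seven $(M,\varepsilon_*)$-sparse sets now satisfies the hypothesis of Lemma 2.

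### 5.4 Decoding with a Posterior Sampler

**Proof of Theorem 2.** Put $N=3r$. For an $r\times N$ matrix $H$, define $S^*$ as follows.

- Column $j$ has a variable at each site $(j,i)$, $0\le i\le r$, with equality checks between consecutive variables. The variable at $(j,0)$ is terminal $j$.
- Row $i\ge1$ has a check at each site $(j,i)$, $1\le j\le N$. Between consecutive checks there is a variable adjacent to both.
- At $(j,i)$, the column variable is adjacent to the row check exactly when $H_{ij}=1$.

This system is thin and has $O(r^2)$ nodes. The terminal vectors of its solutions are exactly the words of $\ker H$.

Apply $k=\lceil\log_2\log_2r\rceil+2$ rounds, and let $\pi_H$ be the prior (6). Its side is $O(\ell K_0^{2k}r)=r(\log r)^{O(1)}$. Lemma 3 gives part (a).

Only the adjacencies depend on $H$. The nodes, sites and gadgets do not. Hence the top set and the touched terminals obtained from $B(R)$ by the leak rule depend on $R$ alone. Let $E$ be the event that this top set is empty and at most $r$ terminals are touched. By Lemma 2 and Markov's inequality,

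$$P(E^c)\le24K^{-5}+o(1).\tag{9}$$

The decoder is the following.

**Decoder**

```
Input: H0 and the syndrome s = H0 e.
1. Draw R. Stop if E fails. Let I be the first 2r untouched terminals.
2. Form H with H0 in the columns I and uniform bits elsewhere.
3. Find any y with H0 y = s. Index y and e by I.
4. Prescribe the value y_j for the special constraint of each j in I,
   and independent Bernoulli(eta) values for all other constraints.
   Draw X0 uniformly among the labelings with these values.
5. Generate data Y from X0, with hidden set R.
6. Run the sampler on (pi_H, Y), and call its output X'.
7. Sum the shares of X0 + X' and apply all 4k read-outs.
   Let w' be the terminal vector obtained. Return y + w' on I.
```

We write $X^0$ for the labeling in step 4. An untouched terminal lies outside $B(R)$, so its special constraint is defined.

*The sampler receives correctly distributed data.* Let $w$ equal $y+e$ on $I$ and zero elsewhere. Then $w\in\ker H$, and $w$ vanishes at touched terminals. Repeated use of Lemma 1(c) gives a solution $z$ of $S$ that avoids $B(R)$ and has terminal vector $w$. Let $Z$ be given by Lemma 4, and put

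$$X=X^0+Z.$$

The decoder does not know $Z$ or $X$. They are used only in the analysis.

The constraint values of $X$ are $e_j$ at the special constraint of each $j\in I$, and the Bernoulli values of step 4 elsewhere. Given $H$, $R$ and these values, $X$ is uniform, because it is a translate of a uniform element of an affine space. By Lemma 3, $X$ has law $\pi_H$ given $(H,R)$. The matrix $H$ is uniform given $R$. Finally, $X=X^0$ outside $R$, so $Y$ is correctly generated data for $X$. Thus, on $E$, the tuple $(H,R,X,Y)$ has exactly the law of the Bayesian model.

*An exact posterior sample reveals $w$.* Suppose first that $X'\sim\mu_Y$. Put $\Phi=\Phi(X,Y)\cup\Phi(X',Y)$. In the Bayesian model this is a union of four $\varepsilon_*$-sparse sets. Apply the fault rule to its ordinary checks. Except with probability $180K^{-5}+o(1)$, the following all hold.

1. The top set is empty.
2. At most $N/20$ terminals are touched or have their input check in $\Phi$.
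3. Every nonzero word of $\ker H$ has weight greater than $N/20$.

Item 1 follows from Lemma 2. For item 2, the expected number of such terminals is at most $9K^{-5}N$, and we apply Markov's inequality. Item 3 fails with probability at most $2^{h(1/20)N-r}=o(1)$, where $h$ is the binary entropy and $h(1/20)<0.29$.

Step 7 reads out the assignment

$$\bar X^0+\bar X'=(\bar X+\bar X')+z.$$

Since $z$ is a solution, (8) shows that this assignment is $\Phi$-valid in $S$. It also shows that its value at terminal $j$ is $w_j$ whenever the input check of $j$ is outside $\Phi$.

By Lemma 1(a) and item 1, the final read-out is a solution of $S^*$. Hence $w'\in\ker H$. By Lemma 1(a) and item 2, $w'$ differs from $w$ in at most $N/20$ positions. Item 3 forces $w'=w$, and the decoder returns $e$.

*The actual sampler.* Its output can be coupled to an exact sample, with disagreement probability at most $0.99$ in the Bayesian model. Together with (9), the decoder succeeds with probability at least

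$$0.01-204K^{-5}-o(1),$$

which exceeds $0.005$ for large $r$. All steps other than step 6 take polynomial time. The rational random choices can be truncated at a negligible cost in success probability. □

### 5.5 Slow Mixing of Swendsen-Wang Cuts

**Proof of Theorem 3.** Let $S^*$ be a single variable, with no checks and no terminals. Apply $k$ rounds and use the prior (6). Its side is $L=\Theta(K_0^{2k})$, so $2^k$ grows as a positive power of $L$.

Draw $(X,Y)$ from the model. For a labeling $x$, let $\beta(x)\in\mathbb F_2$ be the final read-out of $\bar x+\bar X$. Put $A=\{x:\beta(x)=0\}$. We show that $A$ is a bottleneck.

*The set $A$ has posterior mass close to $1/2$.* Let $E$ be the event that the leak rule gives an empty top set from $B(R)$. By Lemma 2, $P(E^c)=o(1)$.

For any hidden set $R$ in $E$, Lemmas 1(c) and 4 lift the value 1 to a labeling $Z$. This labeling violates no constraint, vanishes outside $R$, and satisfies $\beta(x+Z)=\beta(x)+1$ for all $x$. The posterior given both $Y$ and $R$ is invariant under adding $Z$, so it gives $A$ mass exactly $1/2$. This holds whatever reference labeling defines $\beta$. Averaging over the hidden set gives

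$$|\mu_Y(A)-1/2|\le P(E^c\mid Y).$$

Hence $\mu_Y(A)\in[1/3,2/3]$ with probability $1-o(1)$.

*The flow out of $A$ is small.* Choose any component chain for each value of $Y$. Given $Y$, draw $X'\sim\mu_Y$ independently of $X$, and let $X''$ be the result of one step from $X'$. Let $\Psi$ be the set of variables whose block contains a pixel where $X'$ and $X''$ differ.

The labeling $X'$ has law $\pi$, so its free bits are independent and uniform. A pixel belongs to at most $(2de)^s$ connected sets of size $s$, and $2^{d+3}\ge4de$. The probability that $X'$ is constant on some connected set of size at least $s$ is therefore at most $2^{d+3}n\,2^{-s}$.

Suppose $\Psi$ contains a given set of $a$ variables. Their blocks include at least $a/28$ whose sites are distinct and congruent modulo 2. The changed pixels thus include at least $a/28$ at mutual $\ell_\infty$ distance greater than $\ell$. Any connected set containing these pixels has size at least $(\ell/2)(a/28-1)$. It follows that $\Psi$ is $(M,2^{-\ell/56})$-sparse with $M=O(n)$.

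Let $B$ be the union of $\Psi$, $\Phi(X,Y)$, $\Phi(X',Y)$ and $\Phi(X'',Y)$. It is a union of seven $(M,\varepsilon_*)$-sparse sets. By (8), the assignments $\bar X'+\bar X$ and $\bar X''+\bar X$ are $B$-valid. They agree outside $B$. Lemma 1(a), Lemma 1(b) and Lemma 2 give

$$P\big(\beta(X')\ne\beta(X'')\big)\le M2^{-2^k}.$$

By Markov's inequality, with probability $1-o(1)$ over $(X,Y)$, the stationary flow $F$ from $A$ to its complement is at most $(M2^{-2^k})^{1/2}$.

The bottleneck bound [18, Ch. 7], applied to the lighter of $A$ and its complement, gives mixing time at least $1/(12F)$. This exceeds $\exp(L^\alpha)$ for some $\alpha>0$ and all large $L$. The chain was chosen arbitrarily for each $Y$. In particular, it could be chosen to violate this bound whenever some component chain does. The conclusion therefore holds for all component chains simultaneously. □

## 6 Discussion

A correct model, a bounded energy and a prior with no long-range dependence do not together make a posterior easy to sample. For missing pixels, relabeling the connected components of the missing set works throughout the subcritical regime. Under the LPN assumption, no general method works beyond the threshold, whatever proposals or annealing schedule it uses.

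The lower bounds concern specially constructed, inhomogeneous priors, and we have not tried to reduce the alphabet. They say nothing about the homogeneous Potts prior. They also concern the joint law of the image, so they are consistent with accurate estimation at most individual pixels, as in [3].

Three questions remain open. Does hardness persist when the sample may be altered on a small constant fraction of pixels? Where is the threshold for impulse noise, for which Theorem 2 gives only one side? What happens at $p=p_c$ when $d\ge3$?

## Appendix A

**Proof of Lemma 1.** We use a property shared by the three operations. Edges between different gadgets always join a variable in the gadget of a coarse variable $v$ to a check in the gadget of a coarse neighbor of $v$.

In Copy and Split, a gadget with exactly one bad node *discards* one index from $\{1,\dots,7\}$. This is the index of the bad node, or either of its indices if it has two. A gadget with no bad node discards nothing. A coarse node and its neighbors number at most six. If each of their gadgets has at most one bad node, some index is discarded by none of them.

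(a) Let $c$ be a coarse check such that neither $c$ nor any neighbor lies in $B_F$.

For Split and Spread, these gadgets contain no bad nodes, so all their checks hold. In Spread, the variables on each neighboring cross are therefore equal. In both operations, add up the checks in the gadget of $c$. Its own variables occur twice and cancel. What remains says that $c$ holds for $\hat x$.

For Copy, each of these gadgets has at most one bad node. The copies of a neighbor $v$ with undiscarded indices are equal, because the equality checks between them hold. There are at least six such copies, so they equal $\hat x_v$. Choose an index $i$ discarded by none of the gadgets. Then $c_i$ holds, and so $c$ holds for $\hat x$.

At an untouched terminal, all checks of the gadget hold. The new terminal therefore equals the read-out.

(b) Let $v\notin B_F$. In Split and Spread, the gadget of $v$ contains no bad node, so $x$ and $x'$ agree on it. In Copy, the undiscarded copies lie outside $B$. As shown in (a), they are equal and determine the majority.

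(c) Call $v$ *active* if $\hat z_v=1$. An active variable and its neighbors all lie outside $B_L$. Every check has an even number of active neighbors.

For Copy and Spread, set all variables in the gadgets of active variables to 1. In Spread, also pair the active neighbors of each check $c$. For each pair, add 1 to the edge variables along the path between their link points in the cross of $c$. All other variables are zero.

This is a solution. Its nonzero variables, and all their neighbors, lie in gadgets of active variables or of adjacent checks. These gadgets contain no bad nodes, so $z$ avoids $B$.

For Split, choose for each active $v$ an index $i(v)$ discarded neither by $v$ nor by its neighbors, and set $v_{i(v)}=1$. If $v$ is a terminal, it is untouched, and we also set $v_0=1$. At each check $c$, pair its active neighbors. For each pair $v,v'$ with $i(v)\ne i(v')$, add 1 to $c_{i(v)i(v')}$. All other variables are zero.

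All checks hold. Apart from the untouched terminal gadgets, the nonzero variables and their neighbors have only undiscarded indices. They are therefore not bad, and $z$ avoids $B$.

In all cases the terminal values are preserved. The read-outs of Split and Spread are linear, and adding 1 to seven bits reverses their majority. Hence $\widehat{x+z}=\hat x+\hat z$. □

## Appendix B

**Proof of Theorem 1(b).** We show that the graph of missing pixels has treewidth $O(\log n)$ with probability at least $1-1/n$.

Extend the percolation to $\mathbb Z^2$. By the Russo-Seymour-Welsh estimates at $p_c$ [19], there is a constant $\delta>0$ with the following property. For every square of side $a$, the probability that a path of missing pixels joins it to the outside of the concentric square of side $3a$ is at most $1-\delta$. By the BK inequality [15], the probability of $t$ vertex-disjoint such paths is at most $(1-\delta)^t$.

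There are $O(L^3)$ squares of side at most $L$ that meet $\Lambda$. So for some $t=O(\log n)$, with probability at least $1-1/n$, none of them has $t$ disjoint paths. By Menger's theorem, each of them can then be separated from the outside of its enlarged square by deleting fewer than $t$ missing pixels.

Let $D$ be any set of missing pixels. If $|D|\le72$, delete $D$ itself. Otherwise take a smallest square containing at least $|D|/72$ points of $D$. Its side $a$ is at least 2. The enlarged square is covered by 36 squares of side $a-1$, so it contains at most $|D|/2$ points of $D$. After the separating pixels are deleted, each component contains at most $(71/72)|D|$ points of $D$.

Repeat this at most 50 times, each time with the points of $D$ in the heaviest component. We obtain $O(t)$ pixels whose deletion leaves at most $|D|/2$ points of $D$ in each component.

A graph with such separators for every $D$ has treewidth $O(t)$, and a tree decomposition of width $O(t)$ can be found in time $2^{O(t)}n^2$ [20], [21]. Dynamic programming on this decomposition performs step 3 of the cluster sampler exactly, in $Q^{O(t)}n^{O(1)}=n^{O(1)}$ operations. On the exceptional event the same procedure remains exact, with a wider decomposition. □
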